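# Accelerated gradient descent: Sharp bounds for gradient restarts in one dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moursi, Pavlovic and Vavasis bounded the error of accelerated gradient descent with gradient restarts, on smooth convex functions of one variable, by a product with one factor for each epoch between restarts. We determine how far this bound can be improved for the step $1/L$ and the parameters $t_k=(k+2)/2$. If no completed epoch is more than twice as long as the next completed one, we find the exact worst-case error. For arbitrary restart times we prove a stronger upper bound, with examples that match it asymptotically when the number of restarts is fixed and all epochs are long. In that limit, a cubic condition on the epoch lengths decides whether the product bound is sharp. For the scheme of O'Donoghue and Candès, which discards the overshooting step, we find the exact worst case for all restart times. Finally, on strongly convex functions of one variable with condition number $\kappa\to\infty$, both schemes reduce the distance to the minimizer with worst-case exponent $(1+o(1))\log\kappa/(2\zeta\sqrt\kappa)$, where $\zeta$ is the first positive zero of the Bessel function $J_1$. No choice of restart times improves this asymptotic exponent.

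## 1. Introduction

Nesterov's accelerated gradient descent (AGD) [7] reduces the error on a smooth convex function at the rate $\mathcal O(1/k^2)$. The momentum behind this rate can also carry the iterates past the minimizer. O'Donoghue and Candès [8] proposed to erase the momentum whenever a step has a positive inner product with the gradient. This gradient restart is cheap and widely used, but few guarantees are known for it.

One guarantee is due to Moursi, Pavlovic and Vavasis [6]. They work in one dimension and keep the step that triggers the restart, which the original scheme discards. They prove that a restart after about $m$ iterations multiplies the error bound by about $4/m^2$. Their paper gives no lower bounds. It therefore leaves open whether these factors are correct, whether they accumulate independently, and whether the change to the scheme is needed.

We answer these questions under the assumption that

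$$f:\mathbb R\to\mathbb R\text{ is convex},\qquad f'\text{ is }L\text{-Lipschitz},\qquad S:=\operatorname{Argmin}f\ne\varnothing, \tag{1}$$

for the step $1/L$ and $t_k=(k+2)/2$. We write $f^*$ for the minimum value.

Theorem 4 gives the exact worst case of the scheme in [6] when the times between restarts do not drop by more than a factor of about two. Theorem 6 gives upper and lower bounds for all restart times. It shows that the factors are not independent. After two restarts the iterates return to a side of $S$ on which the earlier trajectory has already limited the slope. For a fixed number of long epochs, Corollary 7 determines exactly when this effect lowers the leading term. Theorem 9 solves the worst-case problem for the original scheme, which turns out to obey the product bound as well. Theorem 11 gives the sharp linear rate under strong convexity as the condition number grows.

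## 2. Framework and Related Works

Set $T:=\operatorname{Id}-\frac1Lf'$. For $t_k=(k+2)/2$, AGD starts from $y_0=x_0$ and iterates

$$x_{j+1}:=T(y_j),\qquad y_{j+1}:=x_{j+1}+\beta_{j+1}(x_{j+1}-x_j),\qquad \beta_j:=\frac{j-1}{j+2}\quad(j\ge1). \tag{2}$$

Let $d(x)$ be the distance from $x$ to $S$, and let $R:=d(x_0)$. Replacing $f$ by $f/L$ does not change the iterates, so the proofs take $L=1$.

Three sequences describe AGD on a constant unit slope when $L=1$. The $j$th step has length $V_j$, the following extrapolation has length $c_j=\beta_jV_j$, and the first $j$ steps cover the distance $A_j=V_1+\dots+V_j$. We have $A_0=0$ and $V_1=1$, and for $j\ge1$,

$$c_j=\frac{j-1}4,\qquad V_{j+1}=c_j+1=\frac{j+3}4,\qquad A_j=\frac{j^2+5j+2}8\ \ge\ \frac{j+6}2\,c_j. \tag{3}$$

For $\xi,\gamma\ge0$ we use the Huber function

$$H(\xi,\gamma):=\int_0^\xi\min\{s,\gamma\}\,ds=\max_{0\le s\le\gamma}\Big(s\xi-\frac{s^2}2\Big). \tag{4}$$

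Our examples use the one-dimensional form of smooth convex interpolation.

**Fact 1** (cf. [11]). *Let $\Gamma\subset\mathbb R^2$ be finite, contain $(0,0)$, and be totally ordered in the coordinatewise order. Let $f'$ take the value $g$ at $\xi+g$ for each $(\xi,g)\in\Gamma$, be linear between consecutive nodes, and be constant beyond the extreme nodes. Then $f$ satisfies (1) with $L=1$, and $0\in S$.*

Indeed, every slope of $f'$ is zero or has the form $\Delta g/(\Delta\xi+\Delta g)\in[0,1]$.

### 2.1. Restarts

The gradient test at iteration $k$ is

$$f'(y_k)\,(T(y_k)-x_k)>0. \tag{5}$$

> **Algorithm 1 (keep the step [6]).** Run (2). When (5) holds, set $x_{k+1}:=T(y_k)$ and start (2) afresh from $x_{k+1}$.
>
> **Algorithm 2 (discard the step [8]).** Run (2). When (5) holds, set $x_{k+1}:=x_k$ and start (2) afresh from $x_{k+1}$.

As in [6], a run stops when an iterate $x_k$ lies in $S$.

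Suppose that, among iterations $0,\dots,k-1$, the restarts occur exactly at $r_1<\dots<r_p$. Put $r_0:=-1$ and

$$m_i:=r_i-r_{i-1}-1,\qquad \ell:=k-r_p-1.$$

We call $\mathbf h=(m_1,\dots,m_p;\ell)$ the *history* of $x_k$. The $i$th *completed epoch* consists of $m_i$ ordinary iterations and one that triggers a restart. Epoch $p+1$ consists of $\ell$ ordinary iterations. For Algorithm $\nu\in\{1,2\}$ define

$$W_\nu(\mathbf h):=\sup\frac{f(x_k)-f^*}{LR^2},$$

where the supremum is over all $f$ satisfying (1) and all $x_0\notin S$ that produce the history $\mathbf h$. We shall see that the possible histories are exactly those with all $m_i\ge2$ and $\ell\ge0$, and we consider only these.

In this notation, Theorems 8 and 9 of [6] give, for $p\ge1$ and $\ell\ge2$,

$$W_1(\mathbf h)\le M(\mathbf h):=\frac2{(\ell+1)^2}\Big(\frac2{m_1+2}\Big)^2\prod_{i=2}^p\Big(\frac2{m_i+3}\Big)^2. \tag{6}$$

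(Theorem 9 there is printed with $t_k=(k+1)/2$, but its proof uses $t_k=(k+2)/2$.) We know of no earlier sharpening of (6) and no earlier lower bound for prescribed restart times.

Later work has concentrated on strongly convex functions in higher dimensions. Bao, Chen, Li and Shen [2] proved linear convergence of gradient restart for steps below $1/L$. Bao, Chen, Li and Sun [3] constructed a strongly convex function of two variables on which the test never fires.

For methods without restarts, the role of Huber functions as worst cases is known from the performance estimation work of Drori and Teboulle [4] and of Taylor, Hendrickx and Glineur [11]. Our examples for $p=0$ are these functions. Yang et al. [12] use successive intervals of constant slope to slow down an unrestarted accelerated method. Our examples also have such intervals, placed so that restarts occur at prescribed times.

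On quadratics, AGD is described by Bessel functions in continuous time [9] and by Legendre functions in discrete time (see, e.g., [3]). We use both descriptions. Ghisi, Gobbino and Haraux [5] showed that damping an oscillator just as it crosses its equilibrium produces very fast decay, and the same mechanism underlies Theorem 11(i). In contrast, methods whose coefficients are fixed in advance from $L$ and the strong convexity constant have worst-case exponent $\mathcal O(1/\sqrt\kappa)$, independently of the dimension [1].

## 3. Contributions

We begin with the structure of an epoch. Part (ii) below says that a constant slope reaches a given final speed in the least distance.

**Proposition 2.** *Let $L=1$, and consider a run of either algorithm in which none of $x_0,\dots,x_k$ lies in $S$. Number the iterates of one epoch from $0$. Let $n=m_i$ if it is the $i$th completed epoch, and $n=\ell$ if it is the last epoch. Put*

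$$\varphi_j:=|f'(y_j)|,\qquad v_j:=|x_j-x_{j-1}|,\qquad u_j:=v_j/V_j.$$

*(i) The points $x_0,y_0,x_1,y_1,\dots,y_{n-1},x_n$ lie on one side of $S$ and approach $S$ monotonically in this order.*

*(ii) For $1\le j\le n$,*

$$\varphi_{j-1}\le u_j\le\dots\le u_1=\varphi_0,\qquad d(x_0)-d(x_j)\ge A_ju_j.$$

*For $2\le j\le n$ we have $v_j=c_{j-1}u_{j-1}+\varphi_{j-1}$.*

*(iii) If the epoch is completed, then $n\ge2$, the point $y_n$ lies on the other side of $S$, and*

$$d(x_n)+d(y_n)\le\beta_nv_n=c_nu_n\le\frac{2}{n+6}\,d(x_0).$$

**Proof.** See Appendix A.

The next proposition builds the examples for Algorithm 1. Epoch $i$ starts at distance $a_i$ from the minimizer and moves along a constant slope $g_i$ until it is at distance $e_i$.

**Proposition 3.** *Fix a history and write $m_{p+1}:=\ell$. Let $g_i,e_i>0$ and $a_i:=A_{m_i}g_i+e_i$ for $1\le i\le p+1$. Suppose that*

$$c_{m_i}g_i=e_i+a_{i+1}+g_{i+1}\qquad(1\le i\le p), \tag{7}$$

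$$g_i\ge g_{i+2},\qquad e_i\ge a_{i+2}\qquad(1\le i\le p-1). \tag{8}$$

*Then some run of Algorithm 1 with $L=1$ and $R=a_1$ has this history and satisfies $f(x_k)-f^*=H(e_{p+1},g_{p+1})$.*

**Proof.** See Appendix A.

Our first main result identifies the best choice of these parameters.

**Theorem 4 (the exact worst case).** *Suppose that*

$$m_i\le2m_{i+1}+7\qquad(1\le i<p). \tag{9}$$

*Starting from $g_{p+1}:=\gamma$, $a_{p+1}:=\xi+A_\ell\gamma$ and $a_{p+2}:=0$, define linear forms in $(\xi,\gamma)$ by*

$$g_i:=\frac{a_{i+1}+g_{i+1}+a_{i+2}}{c_{m_i}},\qquad a_i:=A_{m_i}g_i+a_{i+2}\qquad(i=p,\dots,1). \tag{10}$$

*Write $a_1=P\xi+Q\gamma$. Then*

$$W_1(\mathbf h)=\frac1{2P(P+2Q)}.$$

*In particular, for a single restart and all $m\ge2$ and $\ell\ge1$,*

$$W_1(m;\ell)=\frac{8(m-1)^2}{(m^2+5m+2)^2(\ell^2+5\ell+14)}.$$

**Proof.** See Appendix B.

**Remark 5.** In the example $r_1=10{,}000$, $k=11{,}000$ of [6], the bound (6) is within $0.4\%$ of the truth. For many short epochs it is exponentially loose. Eliminating the $a_i$ from (10) gives

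$$c_{m_i}g_i=A_{m_{i+1}+1}\,g_{i+1}-g_{i+2}\qquad(i<p).$$

Let all $m_i$ equal $m$, fix $\ell$, and let $p\to\infty$. The equation $\rho^2-A_{m+1}\rho+c_m=0$ has one root $\rho_m\in(0,1)$ and one root above $1$. By (3) and (10), both coefficients of $g_1$ tend to infinity. Hence $P$ and $Q$ have order $\rho_m^{-p}$, and $W_1$ has order $\rho_m^{2p}$. For $m=2$ we get $\rho_2\approx0.079$, while the corresponding factor in (6) is $0.4$.

Without (9), a new constraint can be active. A long epoch forces $f$ to be nearly flat on its side of $S$, and the iterates are back on that side two epochs later. The minimum in the next recursion records this.

**Theorem 6 (arbitrary restart times).** *Let $p\ge1$. For $\sigma\in\{-1,1\}$, start from $G_{-1}=G_0=\infty$ and $Y_1=1$, and define*

$$G_i:=\min\Big\{G_{i-2},\ \frac{Y_i}{A_{m_i+\sigma}}\Big\},\qquad Y_{i+1}:=c_{m_i}G_i\qquad(1\le i\le p), \tag{11}$$

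$$\Phi_\sigma:=\max_{0\le\gamma\le G_{p-1}}\Big(\gamma Y_{p+1}-\big(A_\ell+\tfrac32\big)\gamma^2\Big). \tag{12}$$

*Then $\Phi_{-1}<M(\mathbf h)$ and*

$$\Phi_1\le W_1(\mathbf h)\le\Phi_{-1}\le\Phi_1\prod_{i=1}^p\Big(1+\frac5{m_i}\Big)^2.$$

**Proof.** See Appendix C.

**Corollary 7 (when the product bound is sharp).** *Fix $p\ge1$, and let $m_1,\dots,m_p,\ell$ tend to infinity at arbitrary relative speeds. Put*

$$q_i:=\frac{m_{i-1}m_i^2}{4m_{i-2}}\quad(3\le i\le p),\qquad q_{p+1}:=\frac{m_p\ell^2}{2m_{p-1}}\quad(\text{if }p\ge2).$$

*Let $\omega_1=\omega_2=1$ and $\omega_i:=\min\{\omega_{i-1},q_i\omega_{i-2}\}$ for $3\le i\le p+1$. Then*

$$W_1(\mathbf h)=(1+o(1))\,\omega_{p+1}(2\omega_p-\omega_{p+1})\,M(\mathbf h).$$

*Consequently, $W_1/M\to1$ if and only if $\liminf q_i\ge1$ for every $3\le i\le p+1$.*

**Proof.** See Appendix C.

**Remark 8.** The improvement can change the exponent. Let $m_1\to\infty$ with the rest of the history fixed. Then $M$ has order $m_1^{-2}$ for every $p\ge1$. In (11), $G_2$ has order $m_1^{-1}$, while $G_1,G_3,G_4,\dots$ have order $m_1^{-2}$. By Theorem 6, the true order of $W_1$ is $m_1^{-2}$ for $p=1$, $m_1^{-3}$ for $p=2$, and $m_1^{-4}$ for $p\ge3$.

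The analysis in [6] does not cover Algorithm 2. For this scheme we obtain the exact worst case with no condition on the history.

**Theorem 9 (discarding the step).** *For $\xi,\gamma>0$, start from $g_{p+1}:=\gamma$ and $b_{p+1}:=\xi+A_\ell\gamma$, and define*

$$g_i:=\max\Big\{g_{i+1},\frac{b_{i+1}}{c_{m_i}}\Big\},\qquad b_i:=b_{i+1}+A_{m_i}g_i\qquad(i=p,\dots,1). \tag{13}$$

*Then*

$$W_2(\mathbf h)=\sup_{\xi,\gamma>0}\frac{H(\xi,\gamma)}{b_1(\xi,\gamma)^2}\ \le\ \frac1{2+4A_\ell}\prod_{i=1}^p\Big(\frac{2(m_i-1)}{m_i(m_i+7)}\Big)^2\ \le\ \frac2{(k+2+5p)^2}. \tag{14}$$

*For $p\ge1$ we have $W_2(\mathbf h)<M(\mathbf h)$. The first inequality in (14) is an equality if $m_p\le5+8A_\ell$ and $2(m_i-1)\le m_{i+1}(m_{i+1}+7)$ for all $i<p$.*

**Proof.** See Appendix D.

By homogeneity, the supremum in (14) is over the single variable $\xi/\gamma$.

**Remark 10.** Neither scheme is better for all histories. If $m_1=\dots=m_p=\ell=m$, then $W_2^{1/(2p)}$ tends to $c_m/(A_{m+1}-1)$ as $p\to\infty$. This slightly exceeds $\rho_m=c_m/(A_{m+1}-\rho_m)$, in line with the small advantage of Algorithm 1 in the experiments of [6].

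On the other hand, let $p=1$, fix $\ell$, and let $m=m_1\to\infty$. In (13) we have $H(\xi,\gamma)\le\gamma\xi\le c_mg_1^2$ and $b_1\ge A_mg_1$. Thus $W_2\le c_m/A_m^2=\mathcal O(m^{-3})$, whereas $W_1$ has order $m^{-2}$.

Strong convexity limits the length of an epoch, so the gain at each restart becomes a linear rate. Let $\zeta=3.8317\ldots$ be the first positive zero of $J_1$.

**Theorem 11 (strongly convex functions).** *For every $\delta\in(0,1)$ there is $\kappa_0$ such that the following hold whenever $\kappa:=L/\mu\ge\kappa_0$.*

*(i) If $f$ satisfies (1) and is $\mu$-strongly convex, then every iterate of Algorithm 1 or 2 satisfies*

$$d(x_k)\le\sqrt\kappa\,\exp\Big(-\frac{k\log\kappa}{2(\zeta+\delta)\sqrt\kappa}\Big)R.$$

*(ii) There is a quadratic $f:\mathbb R\to\mathbb R$ with $f''\in[\mu,L]$ with the following property. However the restart times are chosen, and whether each restart keeps or discards its step, the iterates of the restarted method (2) satisfy*

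$$d(x_k)\ge\exp\Big(-\frac{k\log\kappa}{2(\zeta-\delta)\sqrt\kappa}\Big)R\qquad\text{for all }k.$$

**Proof.** See Appendix E.

Part (ii) includes restart times chosen with full knowledge of $f$. The gradient test attains the optimal asymptotic exponent without knowing $\mu$.

**Remark 12.** The product bound fails in the plane, where (5) becomes an inner product. Let $m\ge9$, $B:=A_{m+1}+A_\ell$, $g:=1/(A_m+c_m/2)$ and $\gamma:=1/(1+2B)$. Run Algorithm 1 with $L=1$ from $(1,1)$ on

$$F(s,w):=H(\max\{s,0\},g)+\tfrac12\min\{s,0\}^2+H(|w|,\gamma).$$

The first coordinate has $x_m=c_mg/2=-y_m$ and is zero from $x_{m+1}$ on. The second coordinate stays on the slope $\gamma<g/2$. At iteration $m$ the test quantity is $(c_mg/2)^2-(c_m+1)\gamma^2$, which is positive because $c_m\ge2$. It is negative at all other iterations before $k=m+1+\ell$. The history is therefore $(m;\ell)$, and the error is $H(1-B\gamma,\gamma)=\gamma/2$. For $\ell=m$ this has order $k^{-2}$, while $M$ has order $k^{-4}$.

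## 4. Conclusion

For functions of one variable and $t_k=(k+2)/2$, the factor $4/m^2$ found in [6] is asymptotically correct for a single restart between long epochs. For a fixed number of long epochs, these factors multiply to the true worst case precisely under the cubic condition of Corollary 7. The original scheme of [8] also satisfies the product bound. Under strong convexity, both schemes attain the best worst-case exponent available from restarting (2), as $\kappa\to\infty$.

We have not found an exact formula for Algorithm 1 when (9) fails. There Theorem 6 leaves a factor of at most $\prod_i(1+5/m_i)^2$, which matters when epochs are short or numerous. Other sequences $(t_k)$ also remain to be treated.

## Appendix A.

*Proof of Proposition 2.* By symmetry, assume that the epoch starts to the right of $S$. The map $T$ is nondecreasing and fixes $S$. Hence $\max S\le T(y)<y$ for every $y$ to the right of $S$.

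As long as $y_0,\dots,y_j$ lie to the right of $S$, induction gives

$$x_j-x_{j+1}=\beta_j(x_{j-1}-x_j)+f'(y_j)>0, \tag{15}$$

where the momentum term is absent for $j=0$. So the test (5) fails, and $y_{j+1}\le x_{j+1}<y_j$.

Suppose that the epoch reaches an iteration $j$ at which $y_j$ is not to the right of $S$, and take the first such $j$. If $y_j\in S$, the test fails and the next iterate is $y_j\in S$, which is excluded. So $y_j$ lies to the left of $S$. Then $f'(y_j)<0$ and $T(y_j)\le\min S<x_j$, and the test holds. Since $y_0=x_0$ and $y_1=x_1$, we have $j\ge2$. This proves (i) and the first two claims of (iii).

By (i), $\varphi_0\ge\dots\ge\varphi_{n-1}$. For $1\le j<n$, equation (15) reads $v_{j+1}=c_ju_j+\varphi_j$, that is,

$$u_{j+1}=\frac{c_ju_j+\varphi_j}{c_j+1}.$$

We have $u_1=\varphi_0$. If $u_j\ge\varphi_{j-1}$, then $u_j\ge\varphi_j$, and so $\varphi_j\le u_{j+1}\le u_j$. Therefore

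$$d(x_0)-d(x_j)=\sum_{i=1}^jV_iu_i\ge A_ju_j,$$

which proves (ii). In a completed epoch, $S$ lies between $y_n$ and $x_n$, so $d(x_n)+d(y_n)\le x_n-y_n=\beta_nv_n$. The last inequality in (iii) follows from (ii) and (3). ∎

*Proof of Proposition 3.* Put $\varsigma_i:=(-1)^{i-1}$. Let $\Gamma$ consist of $(0,0)$, the pair $\varsigma_{p+1}(0,g_{p+1})$, and the pairs $\varsigma_i(e_i,g_i)$ and $\varsigma_i(a_i,g_i)$ for $1\le i\le p+1$. By (8), $\Gamma$ is totally ordered. The function in Fact 1 satisfies

$$f'(\varsigma_iy)=\varsigma_ig_i\qquad\text{for }e_i+g_i\le y\le a_i+g_i. \tag{16}$$

Moreover, $f'>0$ on $(0,\infty)$, and $f'<0$ on $(-\infty,0)$ if $p\ge1$. Start the run at $a_1$, so that $R=a_1$.

Suppose that epoch $i$ starts at $\varsigma_ia_i$. By induction on $j$, its iterates satisfy

$$\varsigma_ix_j=a_i-A_jg_i,\qquad \varsigma_iy_j=a_i-(A_{j+1}-1)g_i\qquad(0\le j\le m_i).$$

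Indeed, for $j<m_i$ the second expression lies in $[e_i+g_i,a_i]$, so (16) applies and the test fails.

If $i\le p$, then (7) gives

$$\varsigma_iy_{m_i}=e_i-c_{m_i}g_i=-(a_{i+1}+g_{i+1}).$$

By (16), $T(y_{m_i})=\varsigma_{i+1}a_{i+1}$. The test holds, and the next epoch starts at the required point.

The last epoch ends at $\varsigma_{p+1}e_{p+1}$. Between $0$ and this point we have $|f'(y)|=\min\{|y|,g_{p+1}\}$, which gives the stated error. ∎

## Appendix B.

We first fix notation for the upper bounds in Appendices B–D. Consider a run with $L=1$ and history $\mathbf h$. We may assume that $f(x_k)>f^*$, so that Proposition 2 applies. Let $d_i$ be the distance from the start of epoch $i$ to $S$, and put $\xi:=d(x_k)$ and $\gamma:=|f'(x_k)|$. Between $S$ and $x_k$ we have $|f'|\le\min\{d(\cdot),\gamma\}$. Together with Proposition 2(i) and (ii), this gives

$$f(x_k)-f^*\le H(\xi,\gamma),\qquad d_{p+1}\ge\xi+A_\ell\gamma. \tag{17}$$

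In Algorithm 1 the epochs alternate between the two sides of $S$. For $i\ge2$, epoch $i$ starts at $T(\tilde y_i)$, where $\tilde y_i$ is the extrapolated point that triggered the preceding restart. Put

$$s_i:=|f'(\tilde y_i)|,\qquad o_i:=d(\tilde y_i)=d_i+s_i,$$

and let $s_1:=|f'(x_0)|$. Then $s_i$ is at least the initial slope $\varphi_0$ of epoch $i$, and $s_{p+1}\ge\gamma$. Proposition 2(iii) gives

$$o_{i+2}\le\frac{2}{m_{i+1}+6}\,o_{i+1}\qquad(1\le i\le p-1). \tag{18}$$

We also need the identity

$$\max_{\xi,\gamma>0}\frac{H(\xi,\gamma)}{(P\xi+Q\gamma)^2}=\frac1{2P(P+2Q)}\qquad(P>0,\ Q\ge0). \tag{19}$$

To see it, normalize $P\xi+Q\gamma=1$. For $0\le s\le\gamma$ we have $s\xi-s^2/2\le s(1-Qs)/P-s^2/2$. The maximum of the right-hand side over $s$ is the claimed value, so (4) gives the upper bound. Equality holds when $\xi=(1+Q/P)\gamma$.

*Proof of Theorem 4.* **Upper bound.** Set $d_{p+2}:=0$. Fix $i\le p$, write $m:=m_i$, and use the notation of Proposition 2 for epoch $i$. We claim that

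$$s_i\ge\hat g\quad\text{and}\quad d_i\ge A_m\hat g+d_{i+2},\qquad\text{where }\hat g:=\frac{o_{i+1}+d_{i+2}}{c_m}. \tag{20}$$

*Case 1: $d(x_m)\ge d_{i+2}$.* Proposition 2(iii) gives $u_m\ge\hat g$. Part (ii) gives $s_i\ge u_m$ and $d_i\ge A_mu_m+d(x_m)$. This proves (20).

*Case 2: $d(x_m)<d_{i+2}$.* Then $i\le p-1$. The points $x_m=T(y_{m-1})$ and $T(\tilde y_{i+2})$ lie on the same side of $S$, and the first is closer to $S$. Since $T$ is nondecreasing, $y_{m-1}$ is closer to $S$ than $\tilde y_{i+2}$. Hence $\varphi:=\varphi_{m-1}\le s_{i+2}$. By (18) and (9),

$$\varphi+d_{i+2}\le o_{i+2}\le\frac4{m+5}\,o_{i+1}. \tag{21}$$

Write $\beta:=\beta_m\in(0,1)$. Proposition 2 gives

$$\beta v_m\ge o_{i+1},\qquad v_m=c_{m-1}u_{m-1}+\varphi\le(V_m-1)s_i+\varphi.$$

It also gives $\beta s_i\ge\beta v_m/V_m\ge4o_{i+1}/(m+2)$, which is at least $\varphi+d_{i+2}$ by (21). Therefore

$$c_ms_i=\beta V_ms_i\ge\beta v_m+\beta s_i-\varphi\ge o_{i+1}+d_{i+2}.$$

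This is the first inequality in (20).

For the second, Proposition 2(ii) and (3) yield

$$d_i\ge A_{m-1}u_{m-1}+v_m\ge\frac{m+5}2(v_m-\varphi)+v_m.$$

Multiplying by $\beta$ and using (21), we obtain

$$\beta d_i\ge\frac{m+7}2\,o_{i+1}-\frac{m+5}2\,\varphi\ \ge\ \frac{m+3}2\,o_{i+1}+\frac{m+5}2\,d_{i+2}=\frac{m+3}2\,c_m\hat g+d_{i+2}.$$

Now divide by $\beta$. Since $c_m/\beta=V_m$ and $(m+3)V_m/2=(m^2+5m+6)/8\ge A_m$, the second inequality in (20) follows.

All coefficients in (10) are nonnegative. Starting from (17), downward induction with (20) therefore gives $s_i\ge g_i$ and $d_i\ge a_i$ for all $i\le p+1$. In particular $R=d_1\ge P\xi+Q\gamma$. The upper bound follows from (17) and (19).

**Lower bound.** Take $\gamma=1$ and $\xi=1+Q/P$, and run (10) with $a_{p+2}=\varepsilon>0$ in place of $0$. Set $e_i:=a_{i+2}$ for $i\le p$ and $e_{p+1}:=\xi$. Then (7) and the second condition in (8) hold by construction. For $i\le p-1$, equations (10), (3) and (9) give

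$$g_i\ge\frac{a_{i+1}}{c_{m_i}}\ge\frac{A_{m_{i+1}}}{c_{m_i}c_{m_{i+1}}}\,g_{i+2}\ge\frac{2(m_{i+1}+6)}{m_i-1}\,g_{i+2}\ge g_{i+2}.$$

Proposition 3 provides a run with error $H(\xi,\gamma)$ and $R=a_1$. As $\varepsilon\downarrow0$, we have $a_1\to P\xi+Q\gamma$, so the value in (19) is approached.

For $p=1$, the recursion gives $P=A_m/c_m$ and $Q=(A_\ell+1)P$. Substituting (3) gives the displayed formula. ∎

## Appendix C.

*Proof of Theorem 6.* **Upper bound.** Rescale so that $R=1$, and take $\sigma=-1$. For $i\le p$, let $U_i$ be the value of $u_{m_i-1}$ in epoch $i$. Proposition 2 gives

$$U_i\le\frac{d_i}{A_{m_i-1}},\qquad U_i\le s_i,\qquad d_{i+1}\le o_{i+1}\le c_{m_i}U_i. \tag{22}$$

Let $i\le p-1$ and $m=m_i$. In the notation of epoch $i$, (18) and Proposition 2 give

$$o_{i+2}\le o_{i+1}\le v_m\le d(x_{m-1})\le d(y_{m-2}).$$

Thus $\tilde y_{i+2}$ lies between $S$ and $y_{m-2}$, and

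$$s_{i+2}\le\varphi_{m-2}\le U_i. \tag{23}$$

By induction, (22) and (23) imply $U_i\le G_i$ and $o_{i+1}\le Y_{i+1}$ for $i\le p$. With (17), it follows that

$$\gamma\le s_{p+1}\le G_{p-1},\qquad \xi+(A_\ell+1)\gamma\le d_{p+1}+s_{p+1}\le Y_{p+1}.$$

For $0\le s\le\gamma$ we thus have $s\xi-s^2/2\le sY_{p+1}-(A_\ell+\frac32)s^2$. By (4) and (17), $W_1\le\Phi_{-1}$.

**Lower bound.** Take $\sigma=1$, and set $g_i:=G_i$ for $i\le p$. Let

$$g_{p+1}:=\gamma:=\min\Big\{G_{p-1},\frac{Y_{p+1}}{2A_\ell+3}\Big\},$$

which is the maximizer in (12). For small $\varepsilon>0$ put $e_{p+1}:=Y_{p+1}-(A_\ell+1)\gamma-\varepsilon>0$. Define $e_p,\dots,e_1$ successively by (7), with $a_i$ as in Proposition 3. Then $e_p=\varepsilon$.

For $i<p$, write $n:=m_{i+1}$. By (11), $c_{m_i}g_i\ge A_{n+1}g_{i+1}=(A_n+c_n+1)g_{i+1}$. Hence

$$e_i=c_{m_i}g_i-(A_n+1)g_{i+1}-e_{i+1}\ \ge\ c_ng_{i+1}-e_{i+1}=a_{i+2}+g_{i+2}.$$

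By downward induction, all $e_i$ are positive and the second condition in (8) holds. The first condition holds by (11) and the choice of $\gamma$. Finally, (7) gives $a_1\le(A_{m_1}+c_{m_1})g_1\le1$. Proposition 3 now yields

$$W_1\ge H(e_{p+1},\gamma)\ge\gamma e_{p+1}-\tfrac12\gamma^2=\Phi_1-\varepsilon\gamma.$$

Let $\varepsilon\downarrow0$.

**Comparison of the bounds.** For $m\ge2$,

$$\frac{A_{m+1}}{A_{m-1}}=1+\frac{4m+10}{m^2+3m-2}\le1+\frac5m.$$

By induction, changing $\sigma$ from $1$ to $-1$ multiplies $G_i$ and $Y_{i+1}$ by at most $\prod_{j\le i}(1+5/m_j)$. The maximum in (12) is nondecreasing and homogeneous of degree two in $(G_{p-1},Y_{p+1})$. This proves the bound on $\Phi_{-1}/\Phi_1$.

Since $c_m/A_{m-1}\le2/(m+3)$, dropping the constraint on $\gamma$ in (12) gives

$$\Phi_{-1}\le\frac1{4A_\ell+6}\prod_{i=1}^p\Big(\frac2{m_i+3}\Big)^2<M(\mathbf h).\qquad∎$$

*Proof of Corollary 7.* In (11) and (12), replace $A_{m\pm1}$ by $m^2/8$, $c_m$ by $m/4$, and $A_\ell+\frac32$ by $\ell^2/8$. Each coefficient changes by a factor $1+o(1)$. Since $p$ is fixed, so do all $G_i$ and $Y_i$, and so does $\Phi_\sigma$.

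Without the constraints $G_i\le G_{i-2}$ and $\gamma\le G_{p-1}$, the simplified problem has the solution

$$Y_i^0=\prod_{j<i}\frac2{m_j},\qquad G_i^0=\frac{8Y_i^0}{m_i^2},\qquad \gamma^0=\frac{4Y_{p+1}^0}{\ell^2}.$$

Its value is $\frac12\gamma^0Y^0_{p+1}=(1+o(1))M$.

Direct substitution gives $G^0_{i-2}/G^0_i=q_i$ and $G^0_{p-1}/\gamma^0=q_{p+1}$. With the constraints restored, induction gives $G_i=\omega_iG_i^0$ and $Y_{p+1}=\omega_pY^0_{p+1}$, and the maximizer is $\omega_{p+1}\gamma^0$. The value is therefore

$$\tfrac12\gamma^0Y^0_{p+1}\,\omega_{p+1}(2\omega_p-\omega_{p+1}).$$

Since $\omega_{p+1}\le\omega_p\le1$, the factor $\omega_{p+1}(2\omega_p-\omega_{p+1})$ tends to $1$ if and only if $\omega_{p+1}\to1$. The last claim follows from

$$\prod_{i=3}^{p+1}\min\{1,q_i\}\le\omega_{p+1}\le\min\{1,q_3,\dots,q_{p+1}\}.\qquad∎$$

## Appendix D.

*Proof of Theorem 9.* **Upper bound.** In Algorithm 2, epoch $i+1$ starts at the iterate $x_{m_i}$ of epoch $i$. So all points listed in Proposition 2(i), over all epochs, approach $S$ monotonically from one side.

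Let $\bar u_i$ be the value of $u_{m_i}$ in epoch $i$, and put $\bar u_{p+1}:=\gamma$. By Proposition 2(ii), $\bar u_i$ is at least the last slope $\varphi_{m_i-1}$ of epoch $i$. That slope is at least $|f'|$ at the start of the next epoch, which is at least $\bar u_{i+1}$. With Proposition 2(ii) and (iii), we obtain

$$\bar u_i\ge\bar u_{i+1},\qquad c_{m_i}\bar u_i\ge d_{i+1},\qquad d_i\ge d_{i+1}+A_{m_i}\bar u_i.$$

Downward induction from (17) gives $\bar u_i\ge g_i$ and $d_i\ge b_i$. Hence $R\ge b_1(\xi,\gamma)$, and $W_2$ is at most the supremum in (14).

**Lower bound.** Fix $\xi,\gamma,\varepsilon>0$, and run (13) with $(1+\varepsilon)b_{i+1}/c_{m_i}$ in place of $b_{i+1}/c_{m_i}$. The pairs

$$(-1,-1),\quad(0,0),\quad(0,\gamma),\quad(b_{p+1},\gamma),\qquad (b_{i+1},g_i),\quad(b_i,g_i)\quad(1\le i\le p)$$

are totally ordered. The function in Fact 1 has $S=\{0\}$. Its derivative equals $g_i$ on $[b_{i+1}+g_i,b_i+g_i]$, and equals $\min\{y,\gamma\}$ on $[0,b_{p+1}+\gamma]$.

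As in the proof of Proposition 3, an epoch that starts at $b_i$ takes $m_i$ steps on the slope $g_i$ and arrives at $b_{i+1}$. Its next extrapolated point is $b_{i+1}-c_{m_i}g_i<0$, so it restarts from $b_{i+1}$. The last epoch ends at $\xi$ with error $H(\xi,\gamma)$. Letting $\varepsilon\downarrow0$ proves the equality in (14).

**The explicit bounds.** By (13),

$$b_i\ge\Big(1+\frac{A_{m_i}}{c_{m_i}}\Big)b_{i+1}=\frac{m_i(m_i+7)}{2(m_i-1)}\,b_{i+1}. \tag{24}$$

Together with (19) for $(P,Q)=(1,A_\ell)$, this gives the first inequality in (14).

The stated conditions for equality are $c_{m_p}\le1+2A_\ell$ and $c_{m_i}\le A_{m_{i+1}}+c_{m_{i+1}}$. Under them, take $\xi=(1+A_\ell)\gamma$. Downward induction shows that the second entry attains every maximum in (13). So (24) holds with equality, and the maximum in (19) is attained.

Finally, $2+4A_\ell\ge(\ell+2)^2/2$ and $m(m+7)/(m-1)\ge m+8$. These inequalities give $W_2<M$ for $p\ge1$. They also give the last inequality in (14), because

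$$(\ell+2)\prod_{i=1}^p\Big(1+\frac{m_i+6}2\Big)\ge\ell+2+\sum_{i=1}^p(m_i+6)=k+2+5p.\qquad∎$$

## Appendix E.

*Proof of Theorem 11.* Take $L=1$ and $S=\{0\}$. Let $\pi_n(\theta)$ be the $n$th iterate of (2), without restarts, for $f(x)=\frac12x^2\sin^2\theta$ and $x_0=1$. With $P_n$ the Legendre polynomial,

$$\pi_n(\theta)=\cos^{n+1}\theta\ \frac{2P_n'(\cos\theta)}{n(n+1)}\qquad(n\ge1). \tag{25}$$

This is immediate for $n=1,2$, and follows in general from $nP'_{n+1}(x)=(2n+1)xP_n'(x)-(n+1)P'_{n-1}(x)$.

The polynomial $P_n'$ is a multiple of the Jacobi polynomial $P^{(1,1)}_{n-1}$, and $P_n'(1)=n(n+1)/2$. The Mehler–Heine formula [10, Theorem 8.1.1] therefore gives

$$\pi_n(\theta)-\frac{2J_1(n\theta)}{n\theta}\to0\quad\text{as }\theta\downarrow0,\text{ uniformly for }\tfrac12\le n\theta\le5. \tag{26}$$

Recall that $J_1$ is positive on $(0,\zeta)$ and negative on $(\zeta,5]$. Put $\theta_0:=\arcsin\kappa^{-1/2}$.

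**(i)** Let $N:=\lfloor(\zeta+\delta)\sqrt\kappa\rfloor$. By (26), $\pi_N(\theta_0)<0$ for large $\kappa$. We may assume that none of $x_0,\dots,x_k$ is zero.

Suppose that some epoch has at least $N$ ordinary iterations, say on the positive side. Strong convexity gives $x_{j+1}\le(1-1/\kappa)y_j$ for $j<N$. The ratios $w_j:=x_{j+1}/x_j>0$ therefore satisfy

$$w_0\le1-\frac1\kappa,\qquad w_j\le\Big(1-\frac1\kappa\Big)\Big(1+\beta_j-\frac{\beta_j}{w_{j-1}}\Big)\quad(1\le j<N).$$

The right-hand side is nondecreasing in $w_{j-1}>0$, and the ratios $\pi_{j+1}(\theta_0)/\pi_j(\theta_0)$ satisfy the same relations with equality. By induction they are at least $w_j$. Hence $\pi_N(\theta_0)>0$, a contradiction.

Thus $\ell<N$, and each completed epoch takes $n=m_i+1\le N$ iterations. By Proposition 2(iii), in either algorithm it multiplies the distance to $S$ by at most $2/(n+5)$. The function $n\mapsto n^{-1}\log\frac{n+5}2$ is decreasing, so

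$$\frac2{n+5}\le\Big(\frac2{N+5}\Big)^{n/N}\le\kappa^{-n/(2N)}.$$

The last epoch does not increase the distance. Hence $d(x_k)\le\kappa^{-(k-\ell)/(2N)}R$, which implies (i).

**(ii)** On the quadratic above, any choice of restarts gives $x_k=x_0\prod_i\pi_{n_i}(\theta)$ with $\sum_in_i\le k$ and $\pi_0=1$. It suffices to find $\theta\in[\theta_0,\pi/2)$ such that

$$-\log|\pi_n(\theta)|\le\frac{n\log\kappa}{2(\zeta-\delta)\sqrt\kappa}\qquad\text{for all }n\ge1. \tag{27}$$

Fix $\varepsilon\in(0,1)$ so small that $z_1:=(\zeta-\varepsilon)/(1+\varepsilon)>\max\{3.5,\zeta-\delta\}$. Let $I:=[\theta_0,(1+\varepsilon)\theta_0]$. Below, $\kappa$ is large and $C$ denotes constants that depend only on $\varepsilon$.

*Step 1: a choice of $\theta$ away from the zeros.* Let $n\ge3\sqrt\kappa$. By [10, §4.7], the function $w(\theta):=\sin^{3/2}\theta\,P_n'(\cos\theta)$ solves

$$w''+\Omega w=0,\qquad \Omega(\theta):=\big(n+\tfrac12\big)^2-\frac3{4\sin^2\theta}.$$

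On $[\theta_0,\pi/2]$ we have $n\sin\theta\ge3$. Hence $\frac{11}{12}n^2\le\Omega\le(n+\frac12)^2$ and $0\le\Omega'\le n^3/18$.

Write $w=r_n\sin\psi_n$ and $w'=\sqrt\Omega\,r_n\cos\psi_n$ with $r_n>0$. Differentiation gives

$$(r_n^2)'=-\frac{\Omega'(w')^2}{\Omega^2}\le0,\qquad \psi_n'=\sqrt\Omega+\frac{\Omega'}{4\Omega}\sin2\psi_n\in\Big[\frac n2,2n\Big].$$

For odd $n$ we have $|w(\pi/2)|=n|P_{n-1}(0)|$, and for even $n$ we have $|w'(\pi/2)|=n(n+1)|P_n(0)|$. For even $j\ge2$, $|P_j(0)|=2^{-j}\binom j{j/2}\ge(2j)^{-1/2}$. It follows that $r_n\ge r_n(\pi/2)\ge\sqrt{n/2}$ on $I$.

For $0<\tau\le1$, the set $\{\psi:|\sin\psi|\le\tau\}$ is covered by intervals of length $\pi\tau$ centered at the multiples of $\pi$. At most $2n|I|/\pi+2$ of them meet $\psi_n(I)$. Therefore

$$\big|\{\theta\in I:|\sin\psi_n(\theta)|\le\tau\}\big|\le4\tau|I|+\frac{4\pi\tau}n\le9\tau\theta_0.$$

Take $\tau_n:=\varepsilon/(10n^2\theta_0)$. Since $\sum_{n\ge3\sqrt\kappa}n^{-2}\le\theta_0/2$, these exceptional sets have total measure less than $|I|=\varepsilon\theta_0$. Fix $\theta\in I$ outside all of them.

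*Step 2: $n\theta>\zeta-\varepsilon$.* Here $z:=n\theta_0>z_1$, and so $n\ge3\sqrt\kappa$. For large $\kappa$ we also have $\cos^{n+1}\theta\ge e^{-z}$. By (25) and Step 1,

$$|\pi_n(\theta)|\ge e^{-z}\,\frac{2\sqrt{n/2}\ \tau_n}{n(n+1)\theta^{3/2}}\ge\frac{\theta_0\,e^{-z}}{Cz^{7/2}}.$$

Since $\theta_0\ge\kappa^{-1/2}$ and $z>z_1$, this yields

$$-\log|\pi_n(\theta)|\le\tfrac12\log\kappa+Cz\le n\theta_0\Big(\frac{\log\kappa}{2z_1}+C\Big). \tag{28}$$

*Step 3: $n\theta\le\zeta-\varepsilon$.* If $n\theta\ge\frac12$, then (26) gives $\pi_n(\theta)\ge1/C$.

Suppose instead that $n\theta<\frac12$. While the points $y_j$ stay positive, the slopes are at most $\theta^2$, so the steps have length at most $\theta^2V_j$. Since $\theta^2A_n\le(n\theta)^2<\frac14$, induction shows that $y_j>0$ for all $j<n$, and that

$$\pi_n(\theta)\ge1-(n\theta)^2\ge e^{-n\theta}.$$

In both cases $-\log\pi_n(\theta)\le Cn\theta_0$. So the final bound in (28) holds for every $n\ge1$. As $\theta_0\sqrt\kappa\to1$ and $z_1>\zeta-\delta$, it implies (27) for all large $\kappa$. ∎
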